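# Near-Optimal Budgeted Influence with a Log-Star Budget Increase When Users May Stay Silent

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given a social network with n nodes, a cost for each node, and a budget B, the *budgeted influence maximization (BIM)* problem asks for the most influential seed set of cost at most B. To reach a 1−ε fraction of the optimum, the greedy algorithm spends about ln(1/ε) times the budget, and in general this factor cannot be avoided. The covering version, *minimum-cost seed selection*, has a logarithmic guarantee for the same reason.

We show that this barrier almost disappears once users are unreliable. Suppose that every user, seed or not, independently stays silent with probability q ∈ (0, 1/2] and then passes nothing on. For arbitrary costs and any live-edge model that can be sampled efficiently, we give a randomized polynomial-time algorithm that reaches a 1−ε fraction of the optimum at cost at most

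$$\big(5\ln(1/q)+3\log^*(1/\epsilon)+12\big)\,B .$$

For minimum-cost seed selection with an inverse-polynomial shortfall from the target, the approximation ratio is O(log(1/q) + log\* n). For constant q, this is O(log\* n) in place of O(log n). The dependence on q is optimal up to a constant factor unless NP ⊆ BPP. Greedy remains logarithmic on such networks, and the log-star term is necessary for our rounding scheme.

## 1. INTRODUCTION

Influence maximization looks for a few users whose adoption of a product spreads as far as possible [14]. Since users charge different prices, a campaign is naturally constrained by a budget. Bian et al. [3] study this BIM problem on massive networks. Their IMAGE framework computes a data-dependent upper bound on the optimum and stops when the bound certifies the requested ratio. In their experiments, the requested ratios range well beyond the worst-case guarantee.

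This raises the question of what it costs to get very close to the optimum. With the budget fixed, a ratio above 1−1/e is NP-hard in general [14]. With the budget multiplied by β, greedy leaves a gap of about $e^{-\beta}$. For *minimum-cost seed selection (MCSS)*, where an influence target η is given, greedy reaches η−ξ at 1+ln(η/ξ) times the optimal cost [12]. The hardness of set cover shows that a logarithm is needed on general networks.

The hard instances, however, consist of users who forward a message with certainty, whereas real users sometimes ignore it. We therefore assume that each user independently stays silent with some probability q. We assume nothing about the graph or the costs.

Two difficulties arise. First, silence does not help greedy, which can keep buying cheap users who activate an important user only approximately (Example 1). Second, the upper bound used in [3] adds nonnegative marginal gains to the current influence, so it cannot certify an exact match while any affordable node still has a gain.

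We propose a framework, *PathShift*, built on a new upper bound that also *subtracts* a term. Its contributions are as follows.

- We prove a linear upper bound on the influence of every seed set. It can be estimated from shortest paths inside reverse reachable sets (Theorem 2).
- We obtain a 1−ε fraction of the optimum with O(log(1/q) + log\*(1/ε)) times the budget (Theorem 1). This gives an O(log(1/q) + log\*(n/ξ))-approximation for MCSS with shortfall ξ (Corollary 1). Both results assume silence probability q and an efficient sampler.
- We show that, for constant q, no polynomial-time MCSS algorithm has a constant ratio below ln(1/q) unless NP ⊆ BPP (Theorem 3). We also show that our rounding scheme needs the log-star term (Theorem 4).

The results are theoretical. The running time is polynomial but not nearly linear, and we report no experiments.

## 2. PRELIMINARIES

### 2.1 Problem Definition

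Let G = (V, E) be a directed graph with n ≥ 2 nodes and m edges, and let c(v) > 0 be the cost of node v. For a vector z, write $z(S)=\sum_{v\in S}z_v$. A *live-edge model* is a distribution over subgraphs of G. The influence σ(S) is the expected number of nodes reachable from S in such a subgraph. It is monotone and submodular. The independent cascade (IC), linear threshold (LT) and triggering models are all of this form [14].

**Definition 1 (Unreliable model).** *Let 0 < q ≤ 1/2. A model is q-unreliable if its live-edge graph can be generated as follows. Draw a subgraph H from an arbitrary distribution. Independently of H and of each other, declare each node* silent *with probability q and* open *otherwise. Delete the outgoing edges of the silent nodes.*

A silent node can still be activated, and it then counts toward the influence. Larger or unequal silence probabilities are covered, because the excess can be absorbed into H. The definition includes two kinds of networks.

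- Any IC, LT or triggering network whose users ignore the campaign independently with probability at least q.
- Any ordinary IC network with $\prod_v(1-p(u,v))\ge q$ for all u. The set of live edges leaving u is then a mixture that gives weight q to the empty set. For example, out-degree at most d and probabilities at most 1/2 give $q=2^{-d}$. The weights $p(u,v)=1/d_{in}(v)$ on a regular graph of degree at least two give q = 1/4.

**Definition 2 (BIM and MCSS).** *Given B, BIM asks for a set $S_{opt}$ that maximizes σ(S) subject to c(S) ≤ B. Given 0 < η ≤ n, MCSS asks for a set with σ(S) ≥ η of minimum cost, denoted $B^*$.*

Algorithms know q and can sample the final live-edge graph in polynomial time. They do not see H or the silent nodes. Real arithmetic has unit cost. We write log\* z for the number of times ln must be applied to z to reach a value at most 1.

**Table 1: Notation**

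| Notation | Description |
|---|---|
| h, L | ln(1/q) and log\*(1/ε) |
| ρ | the radius 3h + 3L + 7 |
| b | the scaling factor ρ + 1 + 2(h+1) = 5h + 3L + 10 |
| R, r | a random RR set and its root |
| x, y | a fractional solution and its scaled version |
| w | $e^{-y(R)}$ |
| D | the nodes of R within distance ρ of r |

### 2.2 Existing Solutions Revisited

A random *reverse reachable (RR)* set R consists of the nodes that reach a uniformly random root r in a random live-edge graph.

**Lemma 1 ([4]).** *For every S, σ(S) = n · Pr[R ∩ S ≠ ∅].*

Budgeted greedy repeatedly adds the node with the best ratio of marginal gain to cost. Its analysis, like the bounds in [3, 17, 23], rests on the inequality

$$\sigma(S)\le\sigma(T)+\sum_{v\in S}\big(\sigma(T\cup\{v\})-\sigma(T)\big).\tag{1}$$

This closes the gap to the optimum at an exponential rate. The following example shows that greedy does no better when users are unreliable.

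**Example 1.** Let q = 1/2 and let β be a positive integer. Take two copies of the following gadget. A hub has edges to μ followers, and 6β decoys each have an edge to the hub. All these edges are in H. Decoys cost 1/3, other nodes cost 1, and B = 2.

An active hub is worth a = 1 + μ/2, so the optimum is at least 2a. After j decoys of a gadget have been chosen, its hub has benefit-cost ratio $2^{-j}a$, while another decoy has ratio $3+\tfrac32 2^{-j}a$. Hence greedy with budget βB buys only decoys, and it obtains at most $6\beta+2a(1-8^{-\beta})$. For large μ, it needs β = Ω(log(1/ε)) to reach a 1−ε fraction of the optimum. Comparing with the best single node does not help. □

## 3. PROPOSED FRAMEWORK

### 3.1 Overview

Our main result is the following.

**Theorem 1.** *Consider a q-unreliable model with a polynomial-time sampler, arbitrary positive costs, a budget B, and ε, δ ∈ (0,1). There is a randomized algorithm that returns a set T with*

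$$c(T)\le\big(5\ln(1/q)+3\log^*(1/\epsilon)+12\big)B$$

*and, with probability at least 1−δ, σ(T) ≥ (1−ε)σ($S_{opt}$). Its running time is polynomial in the input size, 1/ε, ln(1/q) and ln(1/δ).*

PathShift maintains a fractional solution x and works in three phases.

1. **Scoring phase.** Sample an RR set. Give each of its nodes a fixed score, plus a bonus for the fractional mass that reaches the root through that node.
2. **Update phase.** Shift budget toward nodes with a high score per unit cost, and repeat.
3. **Rounding phase.** Scale x by b and round it.

In Example 1, the bonus moves budget from the decoys to the hubs.

### 3.2 A Tightened Upper Bound

Fix $x\in\mathbb R^V_{\ge0}$ and define

$$y_v=\begin{cases}bx_v&\text{if }bx_v<1,\\ \infty&\text{otherwise.}\end{cases}$$

Let $T_x$ contain each node v independently with probability $1-e^{-y_v}$. Given R, the set $T_x$ misses R with probability $w=e^{-y(R)}$. By Lemma 1,

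$$f(x):=1-\mathbb E[w]=\mathbb E[\sigma(T_x)]/n .$$

Any product with the factor w is taken to be zero when w = 0. When w > 0, every node of R has $y_v=bx_v<1$.

**Algorithm 1: Score(x)**

1. Sample an RR set R with root r, together with the live edges inside R. If w = 0, return the zero vector.
2. Give each node v ∈ R∖{r} the length $y_v$, and give r the length 0. Compute a tree of shortest live paths to r. Let path(v) be the node set of the tree path from v, including both ends.
3. Let D be the set of nodes whose tree path has length at most ρ.
4. Return the vector γ given by
$$\gamma_u=w\Big((h+1)\,\mathbf 1[u\in R]+\sum_{v\in D:\ u\in \mathrm{path}(v)}y_v\Big).$$

Define $g(x)=\mathbb E[\gamma]$ and $s(x)=\mathbb E[w\,y(D)]$. Since $y_r<1$, we have y(path(v)) ≤ ρ+1 for v ∈ D. Also,

$$0\le\gamma_u\le e^{-y(R)}\big(h+1+y(R)\big)\le h+1 .$$

The first lemma plays the role of (1). The difference is the negative term.

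**Lemma 2.** *For every seed set S,*

$$\sigma(S)/n\le f(x)-s(x)+\langle g(x),\mathbf 1_S\rangle .$$

The second lemma shows that the negative term is large. Among the RR sets that $T_x$ misses, about half of the mass or more lies near the root.

**Lemma 3.** $\mathbb E[w\,y(R)]\le 2s(x)+\epsilon f(x)/2$.

Both proofs are in the appendix. The idea behind Lemma 3 is that an RR set which is likely to be missed could have been cut off early by silent nodes. It can continue past a given radius only if there are exponentially many ways to do so. Repeating this argument at successive radii forces a tower of exponentials, which accounts for the log-star term.

**Theorem 2.** *In a q-unreliable model, for every $x\ge0$ and every seed set S,*

$$\sigma(S)/n\le(1+\epsilon/10)f(x)+\langle g(x),\mathbf 1_S-x\rangle .$$

*Moreover, ⟨g(x), x⟩ ≤ f(x).*

*Proof.* We have x = y/b on R whenever w > 0. Therefore

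$$\langle g(x),x\rangle\le\frac{h+1}{b}\,\mathbb E[w\,y(R)]+\frac{\rho+1}{b}\,s(x).\tag{2}$$

Apply Lemma 3, and use b = ρ+1+2(h+1) and (h+1)/b ≤ 1/5. The right side of (2) is then at most s(x) + εf(x)/10. Combining this with Lemma 2 gives the first claim.

The right side of (2) is also at most $\mathbb E[w\,y(R)]$. Since $ze^{-z}\le1-e^{-z}$, this is at most f(x). □

### 3.3 Node Selection

By Theorem 2, either $T_x$ is nearly as good as $S_{opt}$, or the score vector points from x toward $S_{opt}$. We follow the scores with multiplicative weights [2].

Let Z = {v : c(v) < B/n} and C = {v : B/n ≤ c(v) ≤ B}. Note that c(Z) ≤ B. If C is empty, then Z contains every affordable node and we return Z. Otherwise σ($S_{opt}$) ≥ 1, and we run Algorithm 2.

**Algorithm 2: PathShift(B, ε)**

1. Set Γ = (h+1)n and Θ = ⌈50Γn ln n/ε²⌉. Set $a_v=1$ for all v ∈ C.
2. For t = 1, …, Θ:
   - Set $x^t_v=\dfrac{B}{c(v)}\cdot\dfrac{a_v}{a(C)}$ on C, $x_v^t=1$ on Z, and $x^t_v=0$ elsewhere.
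   - Let $\gamma^t$ = Score($x^t$).
   - For each v ∈ C, multiply $a_v$ by $1+\dfrac{\epsilon}{4}\cdot\dfrac{B\gamma^t_v}{\Gamma c(v)}$.
3. Choose t uniformly at random. Let p be the vector of inclusion probabilities of $T_{x^t}$.
4. While two coordinates u, v of p are fractional, move p along $\pm(\mathbf 1_u/c(u)-\mathbf 1_v/c(v))$ until one of them is integral. Choose the sign at random so that the expectation of p is unchanged.
5. Return $T=\{v:p_v>0\}$.

Step 4 is pipage rounding [1, 5].

## 4. APPROXIMATION AND TIME COMPLEXITY ANALYSIS

**Lemma 4.** *Algorithm 2 always returns a set with c(T) ≤ (b+2)B, and $\mathbb E[\sigma(T)]\ge(1-\epsilon/2)\,\sigma(S_{opt})$.*

*Proof.* Let α = ε/4. For v ∈ C, put $z^t_v=B\gamma^t_v/c(v)$, which lies in [0, Γ]. The score vanishes on Z, because y is infinite there. Hence round t multiplies a(C) by $1+\alpha\langle\gamma^t,x^t\rangle/\Gamma$. It multiplies $a_v$ by at least $(1+\alpha)^{z_v^t/\Gamma}$. Compare the final values of $a_v$ and a(C), and use ln(1+α) ≥ α/(1+α). This gives

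$$\sum_t z^t_v\le(1+\alpha)\Big(\sum_t\langle\gamma^t,x^t\rangle+\frac{\Gamma\ln n}{\alpha}\Big).$$

Multiply by c(v)/B and sum over $v\in S_{opt}\cap C$. These multipliers add up to at most one, so the same bound holds for $\sum_t\langle\gamma^t,\mathbf 1_{S_{opt}}\rangle$.

Given the past, $\gamma^t$ has mean $g(x^t)$. Let $\bar f=\Theta^{-1}\sum_t\mathbb E f(x^t)$. Taking expectations and using both parts of Theorem 2, we get

$$\frac{\sigma(S_{opt})}{n}\le\Big(1+\frac{\epsilon}{10}+\alpha\Big)\bar f+\frac{(1+\alpha)\Gamma\ln n}{\alpha\Theta}.$$

The last term is at most ε/(10n). Since σ($S_{opt}$) ≥ 1, it follows that $n\bar f\ge(1-\epsilon/2)\sigma(S_{opt})$.

After Step 3, the multilinear extension of σ has value $nf(x^t)$ at p. By submodularity, it is convex along each direction used in Step 4, so its expectation does not decrease. Step 5 only rounds up. This proves the bound on influence.

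For the cost, $p_v\le bx^t_v$ on C, so initially $\sum_v c(v)p_v\le bB+c(Z)\le(b+1)B$. Step 4 preserves this sum. Step 5 rounds up at most one node, whose cost is at most B. □

**Proof of Theorem 1.** Since σ(T) ≤ n and σ($S_{opt}$) ≥ 1, Lemma 4 shows that one run reaches $(1-3\epsilon/4)\sigma(S_{opt})$ with probability at least ε/(4n). Perform ⌈4n ln(2/δ)/ε⌉ independent runs. Estimate the influence of every output within ±ε/8, with total failure probability δ/2. By Hoeffding's inequality, polynomially many samples suffice. Return the output with the largest estimate. With probability at least 1−δ, its influence is at least $(1-3\epsilon/4)\sigma(S_{opt})-\epsilon/4\ge(1-\epsilon)\sigma(S_{opt})$.

One run uses $O((h+1)n^2\epsilon^{-2}\log n)$ RR sets. Each is processed in O(m + n log n) time by Dijkstra's algorithm and subtree sums. □

**Corollary 1.** *Under the assumptions of Theorem 1, let 0 < η ≤ n and 0 < ξ < 1. In time polynomial in the input size, 1/ξ, ln(1/q) and ln(1/δ), one can find a set T such that, with probability at least 1−δ,*

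$$\sigma(T)\ge\eta-\xi\qquad\text{and}\qquad c(T)\le\big(10\ln(1/q)+6\log^*(4n/\xi)+24\big)B^* .$$

*Proof.* Try $B=2^i\min_v c(v)$ for i = 0, 1, …, up to the first value that is at least c(V). For each, apply Theorem 1 with ε = ξ/(4n), and estimate the influence of the output within ±ξ/4. Divide the failure probability among these steps. Accept the first output whose estimate is at least η − ξ/2. It has influence at least η − ξ. Acceptance occurs no later than the first B ≥ $B^*$, and this B is below $2B^*$. □

## 5. LOWER BOUNDS

### 5.1 Impact of q

We use the theorem of Dinur and Steurer [8]: for every α > 0, it is NP-hard to approximate set cover within (1−α) ln N, where N is the size of the instance.

**Theorem 3.** *Fix q ∈ (0, 1/2], and consider IC networks with unit costs whose nodes are silent with probability q. Unless NP ⊆ BPP, the following hold for randomized polynomial-time algorithms.*

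1. *For constants ε ∈ (0, 1/4) and β < ln(1/(q+2ε)), no algorithm obtains (1−ε)σ($S_{opt}$) at cost βB.*
2. *For a constant β < ln(1/q), no algorithm obtains influence η−1 at cost $\beta B^*$.*

*Proof.* Take a set cover instance with optimum k, which we guess. Let U be the set of elements not yet covered. Create one node for each set and μ ≥ βk/ε nodes for each element of U. Join each set to the nodes of its elements by edges of probability one, and let B = k. An optimal cover has influence at least (1−q)μ|U|.

Suppose the algorithm in part 1 exists. It returns at most βk nodes, with influence at least (1−q−ε)μ|U|. If the returned sets cover j elements of U, this influence is at most βk + μj. Hence j ≥ (1−q−2ε)|U|. This condition can be checked, so failed runs can be repeated.

Iterating covers all elements with at most $\beta k\,\big(1+\ln N/\ln\frac1{q+2\epsilon}\big)$ sets. For some α > 0 and all large N, this is at most (1−α)k ln N. By [8], NP ⊆ BPP.

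For part 2, choose ε with β < ln(1/(q+2ε)), and set η = (1−q)μ|U|. Then $B^*\le k$, and η−1 ≥ (1−ε)η for large μ. The same argument applies. □

### 5.2 Impact of ε

The next result shows that no choice of scores removes the log-star term from Theorem 2. It concerns the rounding $T_x$ and is not a hardness result.

**Theorem 4.** *Let q = 1/2, and define $T_x$ and f using any scaling factor b ≥ 1. There are a q-unreliable network, a vector x, and an ε with log\*(1/ε) ≤ b+5 such that no vector g satisfies*

$$\sigma(S)/n\le(1+\epsilon)f(x)+\langle g,\mathbf 1_S-x\rangle\quad\text{for all }S.$$

*Proof.* Let k = ⌈b⌉+1. Let H be a tree with levels 0, …, k, whose edges point toward the top node at level 0. Put x = 1/k on levels 1, …, k and x = 0 elsewhere. Let $y_j<1$ be the value of y at level j.

Let $V_j$ be the probability that $T_x$ fails to activate a given node of level j. Working upward from the leaves, give each node of level j exactly $d_j=\lceil8/V_{j+1}\rceil$ children. Then

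$$V_k=e^{-y_k},\qquad V_j=e^{-y_j}\Big(\frac{1+V_{j+1}}2\Big)^{d_j}.$$

Let $S_i$ be level i, for 1 ≤ i ≤ k, and let $W_j$ be the corresponding failure probabilities for $S_i$. We have $W_i=0$. For j < i, if $W_{j+1}\le V_{j+1}/2$, then

$$W_j/V_j\le e\,(1-V_{j+1}/4)^{d_j}\le1/e .$$

Thus $W_0\le V_0/2$ for every i.

Give the top node μ followers, and set ε = $V_0/4$. As μ grows, f(x) tends to $(1-V_0)/2$, while $\sigma(S_i)/n$ tends to at least $(1-V_0/2)/2$. For large μ, therefore, $\sigma(S_i)/n>(1+\epsilon)f(x)$ for all i. The average of the vectors $\mathbf 1_{S_i}$ is x, so no g exists.

Finally, $1/V_j\le e\cdot2^{8/V_{j+1}+1}$ implies $16/V_j\le\exp(16/V_{j+1})$. Since $16/V_k\le16e$ and log\*(16e) = 3, we get log\*(1/ε) ≤ k+3 ≤ b+5. □

## 6. RELATED WORK

Kempe et al. [14] introduce the live-edge view of influence maximization, and Borgs et al. [4] introduce RR sets. For a knapsack constraint, Sviridenko [22] obtains the ratio 1−1/e, and Ene and Nguyen [9] approach it with nearly linearly many function evaluations for fixed ε. Recently, Seddighin [20] and Zhang [25] removed the dependence on the number of seeds from the running time for unit costs. Khanna and Lucier [15] improve on 1−1/e by a constant for undirected IC networks. These works all keep the budget fixed.

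The closest results concern MCSS. Long and Wong [18] and Goyal et al. [12] analyze greedy, in the tradition of Wolsey's bound for submodular cover [24]. Han et al. [13] give algorithms based on RR sets. These guarantees need no silence assumption and are logarithmic in general. We are not aware of an earlier sublogarithmic guarantee for unreliable users on arbitrary directed networks with arbitrary costs. Our assumption is in the spirit of smoothed analysis [21], although the noise here is part of the diffusion process.

Several ingredients come from earlier work. Data-dependent bounds are developed in [3, 17, 23]. Rounding large coordinates to one and bounding the residual problem follows the knapsack-cover method [6]. Using a score other than the gradient is related to non-oblivious local search [10]. The appendix uses ball growing [16], the FKG inequality [11], and a form of the Gibbs variational inequality. A log-star ratio is also known, and is tight, for asymmetric k-center [7, 19].

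## 7. CONCLUSIONS

When every user independently stays silent with probability q, a budget larger by a factor O(log(1/q) + log\*(1/ε)) suffices to reach a 1−ε fraction of the optimal influence in polynomial time. The first term is necessary up to a constant unless NP ⊆ BPP, and the second is necessary for our rounding. It remains open whether another algorithm can avoid the log-star term, and whether our guarantee can be reached in nearly linear time.

## 8. APPENDIX

The status of the root does not affect R, so we treat r as open. Then R is the set of nodes with a path to r in H that consists of open nodes. We abbreviate f = f(x) and s = s(x).

### Proof of Lemma 2

Let U be the set of nodes with an open path to r that avoids S, so U = ∅ if r ∈ S. We first show that

$$\Pr[R\cap S=\emptyset]\ \ge\ \mathbb E\Big[w\big(1+y(U)-(h+1)|R\cap S|\big)\Big].\tag{3}$$

Condition on H and r. If r ∈ S, the expression inside the expectation is at most zero, and (3) holds.

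Otherwise, also condition on the statuses outside S. They determine U and the set K of nodes in S that have an H-edge into U. Condition further on the statuses in S∖K. The statuses in K remain independent, each silent with probability q. If y(U) = ∞, then w = 0 and there is nothing to prove, so assume y(U) < ∞.

Let A be the set of open nodes in K. Then R misses S exactly when A = ∅, and |A| ≤ |R ∩ S|. For a ∈ K, let $C_a$ consist of a and the nodes that reach a through open nodes outside K. An open path to r that meets S must meet K. Considering its first node in K, we obtain

$$R=U\cup\bigcup_{a\in A}C_a .$$

Thus $\kappa(A)=y\big(\bigcup_{a\in A}C_a\setminus U\big)$ is a weighted coverage function, possibly taking the value ∞. Define a distribution on subsets of K by

$$\pi(A)=\frac1J\,q^{|K\setminus A|}(1-q)^{|A|}e^{-\kappa(A)},$$

where J is the normalizing constant. Under our conditioning, $\mathbb E[w]=e^{-y(U)}J$ and Pr[R ∩ S = ∅] = Jπ(∅).

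Since κ is submodular, π(A∪A′)π(A∩A′) ≥ π(A)π(A′). The FKG inequality [11] states that decreasing events are positively correlated under any distribution with this property. Writing $\pi_a=\pi(a\in A)$, we get

$$\pi(\emptyset)\ge\prod_{a\in K}(1-\pi_a).$$

Since κ is monotone, $\pi_a\le1-q$. By convexity, $-\ln(1-\pi_a)\le\pi_a h/(1-q)\le(h+1)\pi_a$. Using $e^z\ge1+z$, we conclude that

$$\Pr[R\cap S=\emptyset]=\mathbb E[w]\,e^{y(U)}\pi(\emptyset)\ge\mathbb E[w]\Big(1+y(U)-(h+1)\sum_a\pi_a\Big).$$

Since $\mathbb E[w]\sum_a\pi_a=\mathbb E[w|A|]$, removing the conditioning proves (3).

Finally, v ∈ U whenever path(v) avoids S. Hence, when w > 0,

$$y(U)\ge\sum_{v\in D}y_v\big(1-|S\cap\mathrm{path}(v)|\big).$$

Substituting this into (3) and using Lemma 1 gives $1-\sigma(S)/n\ge1-f+s-\langle g(x),\mathbf 1_S\rangle$. □

### Proof of Lemma 3

**The exploration.** Give each node v ≠ r the length $\ell_v=\min(y_v,1)$. Let d(v) be the minimum total length of the internal nodes on an H-path from v to r whose internal nodes are open. Set d(v) = ∞ if there is no such path. The node v itself may be silent. For θ ≥ 0, define the *settled* and *pending* nodes by

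$$Q_\theta=\{v\ne r:\ d(v)+\ell_v\le\theta\},\qquad P_\theta=\{v\ne r:\ d(v)\le\theta<d(v)+\ell_v\}.$$

Let $I_\theta$ consist of r and the open nodes of $Q_\theta$. When w > 0, we have $D=I_\rho$.

Run Dijkstra's algorithm backward from r, revealing the status of v when it is settled at radius $d(v)+\ell_v$. Let $\mathcal F_\theta$ record H, r, and all statuses revealed up to radius θ. We use three facts.

1. $\mathcal F_\theta$ determines $Q_\theta$, $I_\theta$ and $P_\theta$. Indeed, $P_\theta$ consists of the unsettled nodes other than r with an H-edge into $I_\theta$. Given $\mathcal F_\theta$, the unrevealed statuses are independent and have their original distribution.
2. If all nodes of $P_\theta$ are silent, then $R=I_\theta$.
3. If θ′ ≥ θ+1, then $P_\theta\subseteq Q_{\theta'}$.

Define

$$N(\theta)=\mathbb E[w|P_\theta|],\qquad M(\theta)=\mathbb E[w|P_\theta\cap R|],\qquad Y(\theta)=\mathbb E[w\,y(R\setminus I_\theta)].$$

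When w > 0, each node v of R∖{r} is pending on an interval of length $y_v<1$. Therefore

$$\int_\theta^\infty M\le Y(\theta),\qquad\int_0^\infty M\le Y_*:=\mathbb E[w\,y(R\setminus\{r\})],\qquad\int_0^{\rho-1}M\le s.\tag{4}$$

**Lemma 5.** *Let $\Delta(\theta)=N(\theta)\ln\frac32-M(\theta)\ln3$. For θ ≥ 0, θ′ ≥ θ+1 and λ > 0,*

$$Y(\theta)+\Delta(\theta')\le\lambda N(\theta)+(h-\ln\lambda)M(\theta).\tag{5}$$

*For every θ′ ≥ 0,*

$$Y_*+\Delta(\theta')\le f.\tag{6}$$

*Proof.* Let W ∈ [0,1] be a random variable with mean ν > 0, and let Λ > 0 have mean at most one. Applying ln z ≤ z−1 to z = Λν/W, where W > 0, gives

$$\mathbb E[W\ln(\Lambda/W)]\le\nu\ln(1/\nu).\tag{7}$$

Define two factors for each node v:

| Factor | v silent | v open |
|---|---|---|
| $\phi_v$ | $e^{-\lambda}/q$ | $\lambda e^{-\lambda}$ |
| $\psi_v$ | 3/2 | 1/2 |

Their means are at most $(1+\lambda)e^{-\lambda}\le1$ and 1/2 + q ≤ 1, respectively. Put

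$$\Lambda=\prod_{v\in P_\theta}\phi_v\prod_{v\in P_{\theta'}}\psi_v .$$

By Fact 3, the first product is determined by $\mathcal F_{\theta'}$. Applying Fact 1 at θ′ and then at θ shows that $\mathbb E[\Lambda\mid\mathcal F_\theta]\le1$. Moreover,

$$\ln\Lambda=(h-\lambda)|P_\theta|-(h-\ln\lambda)|P_\theta\cap R|+|P_{\theta'}|\ln\tfrac32-|P_{\theta'}\cap R|\ln3 .$$

Apply (7) conditionally on $\mathcal F_\theta$, with $W=e^{-y(R\setminus I_\theta)}$. By Fact 2, $\nu\ge q^{|P_\theta|}$, so the right side of (7) is at most $\nu h|P_\theta|$. Multiply by $e^{-y(I_\theta)}$ and take expectations:

$$Y(\theta)+\mathbb E[w\ln\Lambda]\le hN(\theta).$$

Substituting the expression for ln Λ cancels the term hN(θ) and gives (5).

For (6), condition only on H and r. Take $W=e^{-y(R\setminus\{r\})}$ and $\Lambda=\prod_{v\in P_{\theta'}}\psi_v$, and multiply (7) by $e^{-y_r}$. The right side becomes

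$$e^{-y_r}\nu\ln(1/\nu)\le e^{-y_r}(1-\nu)\le1-e^{-y_r}\nu ,$$

whose expectation is f. □

**Iterating the inequality.** If f = 0, then y(R) = 0 almost surely and Lemma 3 is trivial. Otherwise put u = s + εf > 0. Consider the intervals

$$E_j=[3j,\,3j+2]\quad(0\le j<L),\qquad E_L=[3L,\,3L+3h+6].$$

They lie in [0, ρ−1] and have length at least 2, and consecutive intervals are at distance 1. Let $N_j$ and $M_j$ be the averages of N and M over $E_j$, and put $t_j=N_j/u$. By (4),

$$M_j\le u/2\quad(j\le L),\qquad M_L\le s/(3h+6).$$

Average (6) over θ′ ∈ $E_0$. Since ln 3 < 2, the term $M_0\ln3$ is at most $Y_*$ by (4). As 1/ln(3/2) < 2.5, we obtain

$$t_0\le2.5/\epsilon .$$

For j < L, average (5) over θ′ ∈ $E_{j+1}$. In the same way, Y(θ) absorbs $M_{j+1}\ln3$ for each θ ∈ $E_j$. Now average over θ ∈ $E_j$, with $\lambda=1/(1+t_j)$. This gives

$$t_{j+1}\le2.5+1.25h+1.25\ln(1+t_j).\tag{8}$$

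Let $\tau_0=1/\epsilon$ and $\tau_{j+1}=\max(1,\ln\tau_j)$, so that $\tau_L=1$. Let k = 3h+8. We claim that $t_j\le k\tau_j$ for all j ≤ L. This holds for j = 0. If it holds for j, then (8) and ln(1+k) ≤ (1+k)/e give

$$t_{j+1}\le\big(3.75+1.25h+1.25\ln(1+k)\big)\tau_{j+1}\le(7.9+2.7h)\,\tau_{j+1}\le k\tau_{j+1}.$$

Hence $N_L\le ku$.

For θ′ > n, no node is pending, so Δ(θ′) = 0. Use (5) with such a θ′ and λ = 1/(2k), and average over θ ∈ $E_L$. Since Y is nonincreasing,

$$Y(\rho)\le\frac u2+\frac{h+\ln(2k)}{3h+6}\,s .$$

We have ln(2k) = ln(6h+16) ≤ ln 16 + 3h/8, so the coefficient of s is at most 1/2. Thus Y(ρ) ≤ s + εf/2, and

$$\mathbb E[w\,y(R)]=s+Y(\rho)\le2s+\epsilon f/2 .\qquad\square$$
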